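\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ent}{\mathcal{H}}

\begin{document}
\title{A Square-Root Law for Low-Complexity Decoders of Random LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a fixed positive rate, the bit error rate (BER) of a decoder that uses $n$ channel outputs per bit decays at best exponentially in $n$, and short block codes attain this limit. We show that random LDPC codes are confined to its square root. Fix a noisy binary memoryless symmetric channel and a protograph ensemble of positive design rate. With high probability over a code of length $N$, every decoder that estimates each bit from $n\le\delta N$ predetermined outputs has BER at least $e^{-O(\sqrt n)}$, where $\delta>0$ depends on the ensemble. For symmetric message passing, the bound also holds on irregular ensembles with bounded degrees, and on every Tanner graph of positive design rate when the decoding neighborhoods are nearly cycle-free. The exponent $1/2$ can be approached at every rate below capacity. We also count messages. For belief propagation with a fixed schedule and cycle-free computation trees, the least number of check-to-variable messages per information bit that gives information-bit error rate $P$, over all Tanner graphs, is $\log_2\log_2(1/P)+O(1)$ at every rate below capacity. Flooding needs at least $5/2$ times this leading term.
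\end{abstract}

\section{Introduction}

A fast decoder must decide each bit from a small part of the received word, after a small number of operations. Low-density parity-check (LDPC) codes under belief propagation (BP) are the standard way to do this. It is therefore natural to ask how much reliability such a budget can buy, and how much can be gained by changing the degrees, the graph, the schedule or the decoding rule.

For $(J,K)$-regular codes with $J\ge3$, Gallager \cite{gallager} and Lentmaier et al.\ \cite{lentmaier} showed that, below threshold and on cycle-free computation trees, the bit error rate (BER) after $l$ iterations is $2^{-\Omega((J-1)^l)}$. In the other direction, Sahai and Grover \cite{sahai} proved that any code of fixed positive rate has BER at least $e^{-O(n)}$ when each decision depends on $n$ channel outputs. Short block codes meet this bound. Grover, Woyach and Sahai \cite{grover} turned it into a bound on decoding power. They found that regular LDPC codes miss it by a constant factor, which they considered large enough to call for a closer look at code design. Sason and Wiechman \cite{sason} treated the complementary question of how the number of iterations depends on the gap to capacity.

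The work closest to this paper is that of Peng et al.\ \cite{peng}. They bound the BER through the least weight of a word that satisfies the checks of the computation graph and equals $1$ at its root. This gives bounds of the form $h2^{-a2^{bl}}$ for flooding BP. For regular ensembles they obtain the sharp value $b=\log_2(J-1)$ up to a fraction of $\log_{(J-1)(K-1)}N$ iterations. Beyond an initial range of $l$, for both regular and irregular ensembles, they bound the weight by the number $n$ of distinct variable nodes, which gives $e^{-O(n)}$ again. They propose structured ensembles as a next step, and they point to layered schedules as a way to gather channel messages faster.

Two questions remain. Can some LDPC ensemble, with some decoder, turn $n$ channel outputs into an error probability close to $e^{-n}$? And what is the largest double exponent $b$ when the graph and the schedule are both free, and complexity is counted in messages?

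\subsection{Our Contributions}

(i) \emph{A square-root law.} Every Tanner graph of design rate $r>0$ has $rN/2$ bits with the following property: every nearly cycle-free neighborhood with $n$ variable nodes has root-constrained minimum weight at most $2\sqrt{n/r}$ (Theorem~\ref{th:det}). Nothing is assumed about the degrees or the shape of the neighborhood. For random codes with bounded degrees this gives $P_e\ge e^{-O(\sqrt n)}$ for all $n$ up to a constant fraction of the block length (Theorem~\ref{th:ens}). For unstructured irregular ensembles the result covers symmetric decoders, such as BP under any fixed schedule. For protograph ensembles, including spatially coupled ones, it covers \emph{every} decoder that reads predetermined positions. In this range of $n$, these codes therefore need asymptotically at least twice the number of iterations allowed by the counting bound of \cite{grover}.

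(ii) \emph{Sharp exponents.} At every rate below capacity, protograph ensembles under BP approach the exponent $1/2$, for fixed large $n$ and $N\to\infty$ (Theorem~\ref{th:half}). For the $(J,K)$-regular ensemble, no decoder that reads $n=o(N)$ predetermined positions beats the exponent that BP attains on a tree (Theorem~\ref{th:reg}). In particular, the bound of \cite{peng} holds with any $b>\log_2(J-1)$ up to $\log_{(J-1)(K-1)}N-O(1)$ iterations.

(iii) \emph{The optimal double exponent.} Consider BP with a fixed schedule that sends $\chi$ check-to-variable messages per information bit, and suppose that its computation trees are cycle-free or that the channel is an erasure channel. The information-bit error rate is then at least $2^{-O(2^\chi)}$ on every Tanner graph, and at least $2^{-O(2^{2\chi/5})}$ under flooding (Theorem~\ref{th:msg}). The first bound is attained, up to an additive constant in $\chi$, at every rate below capacity, by graphs whose degrees grow with the target reliability (Theorem~\ref{th:msgach}).

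The main step is Theorem~\ref{th:det}. Counting nodes level by level is not available there, since the neighborhood is arbitrary and may contain linearly many cycles. We instead turn the positive design rate into a fractional matching, and use the matching to weight a Cauchy--Schwarz inequality at each variable node. When these inequalities are summed, enough slack remains to pay for the cycles.

\subsection{Paper Organization}
Section~\ref{s:pre} fixes the models. Section~\ref{s:det} proves the square-root law for individual graphs, and Section~\ref{s:ens} treats ensembles and tightness. Section~\ref{s:msg} counts messages, and Section~\ref{s:con} concludes. The appendices prove the supporting lemmas.

\section{Preliminaries}\label{s:pre}

\subsection{Graphs and LDPC Codes}
A Tanner graph $G=(V\cup C,E)$ is a bipartite graph without parallel edges, with $N$ variable nodes and $M$ check nodes, none of the latter isolated. Its \emph{design rate} is $1-M/N$. We write $\Nb(\cdot)$ for the set of neighbors, and $\Nb_F(\cdot)$ for neighbors in a subgraph $F$. A word $x\in\F^V$ \emph{satisfies} the check $c$ if $\sum_{u\in\Nb(c)}x_u=0$, and a codeword satisfies every check. An \emph{information set} is a set $I\subseteq V$ such that restriction to $I$ is a bijection from the code to $\F^I$. The \emph{cycle rank} of a connected graph is its number of edges minus its number of nodes plus one.

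\begin{definition}[Neighborhood and minimum Hamming weight]
For $v\in V$ and $D\subseteq C$, the neighborhood $G[v,D]$ is the subgraph induced by $\{v\}\cup D\cup\Nb(D)$. It has $n(v,D)$ variable nodes. The least weight of a word that has $x_v=1$ and satisfies all checks in $D$ is denoted by $w(v,D)$, with $w(v,D)=\infty$ if there is no such word.
\end{definition}

When $D$ is the set of checks reached in $l$ iterations, $w(v,D)$ is the quantity $w^1_{2l}(v,G)$ of \cite{peng}.

\begin{definition}[Sparse neighborhood]
A subgraph $F$ containing $v$ is \emph{$\eta$-sparse at $v$} if every connected subgraph of $F$ with $j$ check nodes has cycle rank at most $1+\eta j$, and at most $\eta j$ if it contains $v$.
\end{definition}

Forests are $\eta$-sparse for every $\eta\ge0$. The property passes to subgraphs that contain $v$.

\subsection{Code Ensembles}
We use two models. In the \emph{irregular ensemble} LDPC$(N,L,R)$, the degree distributions $L$ and $R$ are fixed polynomials. Each node has as many sockets as its degree, and variable sockets are matched to check sockets uniformly at random.

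In a \emph{protograph ensemble}, the variable nodes and the check nodes are divided into a fixed number of classes, whose sizes are fixed positive multiples of $N$. There is a fixed list of edge types. Each type joins one variable class to one check class, and all nodes of a class have the same fixed number of sockets of that type. The sockets of each type are matched uniformly and independently. This includes the random lifts of any fixed base graph. With one class on each side and one edge type, it is the regular ensemble LDPC$(N,x^J,x^K)$.

Both models are conditioned on having no parallel edges. The probability of that event is bounded away from zero, so we may ignore the conditioning when proving that a property holds \emph{with high probability} (w.h.p.), that is, with probability tending to one as $N\to\infty$. The maximum degree is denoted by $\Delta$. We use the standard fact that, for each fixed radius, w.h.p.\ all but $o(N)$ nodes are centers of cycle-free balls \cite{mct}.

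\subsection{Channels and Local Decoders}
A uniformly random codeword is sent over a binary memoryless symmetric (BMS) channel. We take its outputs $y_u$ to be log-likelihood ratios. Its Bhattacharyya parameter is $Z=\int\sqrt{p(y|0)p(y|1)}\,dy$, and we assume throughout that $0<Z<1$. The error probability of bit $v$ is $P_v$, and the BER is $P_e=\frac1N\sum_vP_v$.

\begin{definition}[Local decoders]
A decoder is \emph{$n$-local} if it estimates each bit $v$ from the outputs in a set $S_v$ of at most $n$ positions. The sets and the decision rules may depend arbitrarily on the code and the channel, but the sets do not depend on $y$.

An $n$-local decoder is \emph{symmetric} if $S_v=\{v\}\cup\Nb(D_v)$ for some $D_v\subseteq C$, and the decision is the sign of a function $g_v$ such that
\begin{equation}\label{eq:sym}
g_v\big(((-1)^{x_u}y_u)_u\big)=(-1)^{x_v}g_v(y)
\end{equation}
for every $x$ that satisfies the checks in $D_v$. Ties are broken by a fair coin.
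\end{definition}

The first notion is the locality constraint of \cite{sahai}. The next lemma is the two-word argument of \cite[Theorem 1]{peng}, stated for a general BMS channel.

\begin{lemma}\label{l:two}
We have $P_v\ge\frac14Z^{2w}$ in each of the following cases:
(a) the decoder is symmetric and $w(v,D_v)\le w$;
(b) some codeword has $x_v=1$ and has at most $w$ ones in $S_v$.
\end{lemma}
\begin{proof}
Let $p,q$ be the output laws on $S_v$ of two words that differ at $v$ and differ in at most $w$ positions of $S_v$. By the Cauchy--Schwarz inequality, the error probability averaged over these two inputs is at least
\[
\tfrac12\int\min(p,q)\ge\tfrac14\Big(\int\sqrt{pq}\Big)^2\ge\tfrac14Z^{2w}.
\]
In case (a), take $0$ and a word attaining $w(v,D_v)$. By \eqref{eq:sym}, both have error probability $P_v$. In case (b), average over the pairs $\{x',x'+x\}$ of codewords.
\end{proof}

\subsection{BP Decoding and Computation Trees}
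BP stores a message $B_{c\to v}$ on every edge, initially $0$. An update sets
\[
B_{c\to v}=2\tanh^{-1}\prod_{u\in\Nb(c)\setminus v}\tanh\frac12\Big(y_u+\sum_{c'\in\Nb(u)\setminus c}B_{c'\to u}\Big),
\]
and the final output is $y_v+\sum_cB_{c\to v}$. A \emph{fixed schedule} is a finite sequence of sets of edges, chosen independently of $y$. At each step the messages of the current set are updated simultaneously. The \emph{number of messages} is the sum of the sizes of the sets. Flooding with $l$ iterations uses the set $E$ at each of $l$ steps.

Unrolling the updates that lead to the output at $v$ gives its \emph{computation tree}. We call it \emph{cycle-free} if no node of $G$ occurs in it twice. Let $D_v$ be the set of checks that occur. Induction on the updates gives \eqref{eq:sym}, with or without cycles. Thus BP is a symmetric $n$-local decoder, where $n$ bounds the number of distinct variable nodes in a computation tree. The same is true of min-sum decoding.

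On a cycle-free tree, Bhattacharyya parameters of messages multiply at variable nodes and are subadditive at check nodes, and the parameter of the output bounds its error probability from above \cite[Chapter 4]{mct}.

\section{Performance Bounds of LDPC Codes with Sparse Neighborhoods}\label{s:det}

The following theorem involves no randomness and no bound on the degrees.

\begin{theorem}\label{th:det}
Let $G$ be a Tanner graph of design rate at least $r>0$. There is a set $V^*$ of at least $rN/2$ variable nodes such that
\begin{equation}\label{eq:sqrt}
w(v,D)\le2\sqrt{n(v,D)/r}
\end{equation}
for every $v\in V^*$ and every $D\subseteq C$ for which $G[v,D]$ is $(r^2/8)$-sparse at $v$. Consequently, a symmetric $n$-local decoder whose neighborhoods $G[v,D_v]$ are all $(r^2/8)$-sparse at their roots has
\[
P_e\ge\frac r8\,Z^{4\sqrt{n/r}}.
\]
\end{theorem}

The proof uses two lemmas. The first extracts edge weights from the design rate.

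\begin{lemma}\label{l:weights}
Let $G$ have design rate at least $r>0$, and put $\rho=r/2$. There is a set $C_0\subseteq C$ such that the graph $G'$ obtained by deleting $C_0\cup\Nb(C_0)$ carries positive numbers $m_{cu}$ on its edges, $\alpha_c$ on its check nodes and $\beta_u\le1$ on its variable nodes, with
\begin{equation}\label{eq:weights}
\sum_um_{cu}=1,\qquad\sum_cm_{cu}\le1-\rho,\qquad\alpha_c\,m_{cu}(1-m_{cu})=\beta_u .
\end{equation}
Moreover, $\beta_u=1$ for at least $rN/2$ variable nodes.
\end{lemma}

The second lemma sums local inequalities over a sparse graph.

\begin{lemma}\label{l:sum}
Let $\kappa,\rho\in(0,1)$ and $A\ge0$. Let $F$ be $\kappa\rho$-sparse at $v$, with at most $n$ variable nodes. Let its edges carry weights $m_{cu}\in[0,1-\rho]$ that sum to $1$ at each check node, and let its check nodes carry numbers $\psi_c\in[0,\infty)$. Suppose that
\begin{equation}\label{eq:local}
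m_{cu}\psi_c\le(1-\kappa)\Big(A+\sum_{c'\in\Nb_F(u)\setminus c}(1-m_{c'u})\psi_{c'}\Big)
\end{equation}
for every edge $(c,u)$ of $F$ with $u\ne v$. Then
\[
\sum_{c\in\Nb_F(v)}(1-m_{cv})\psi_c\le A(n-1).
\]
\end{lemma}

Lemmas~\ref{l:weights} and~\ref{l:sum} are proved in Appendices~\ref{a:weights} and~\ref{a:sum}.

\begin{proof}[Proof of Theorem~\ref{th:det}]
Apply Lemma~\ref{l:weights} and let $V^*$ be the set of variable nodes of $G'$ with $\beta_v=1$. Fix $v$ and $D$ as in the statement. Put $n=n(v,D)$, $\kappa=\rho/2=r/4$ and $F=G'[v,D\setminus C_0]$. Then $F$ is $\kappa\rho$-sparse at $v$. A word supported in $F$ satisfies all checks in $C_0$, so only the checks of $F$ need attention.

Fix a large finite number $T$. For a check $c$ of $F$, consider the words that are supported in $F$, vanish at $v$, and violate $c$ but no other check of $F$. Let $f(c)$ be the minimum of $T$ and the weights of these words. For every edge $(c,u)$ of $F$ with $u\ne v$,
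\begin{equation}\label{eq:tri}
f(c)\le1+\sum_{c'\in\Nb_F(u)\setminus c}f(c').
\end{equation}
This is clear if some $f(c')$ equals $T$. Otherwise, add the unit vector at $u$ to words attaining the values $f(c')$; the sum violates only $c$. The same construction at $v$ shows that
\begin{equation}\label{eq:root}
w(v,D)\le W:=1+\sum_{c\in\Nb_F(v)}f(c)\qquad\text{whenever }W<T.
\end{equation}

Apply the Cauchy--Schwarz inequality to \eqref{eq:tri}, with sums over $c'\in\Nb_F(u)\setminus c$:
\[
f(c)^2\le\Big(\kappa+\sum_{c'}m_{c'u}\Big)\Big(\frac1\kappa+\sum_{c'}\frac{f(c')^2}{m_{c'u}}\Big).
\]
By \eqref{eq:weights}, the first factor is at most $1-\kappa-m_{cu}\le(1-\kappa)(1-m_{cu})$. Put $\psi_c=\alpha_cf(c)^2$ and multiply by $\alpha_cm_{cu}$. Since $\beta_u\le1$ and $\beta_uf(c')^2/m_{c'u}=(1-m_{c'u})\psi_{c'}$, we obtain \eqref{eq:local} with $A=1/\kappa$.

Now use the Cauchy--Schwarz inequality at $v$, followed by $\beta_v=1$ and Lemma~\ref{l:sum}:
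\[
W^2\le\Big(\kappa+\sum_cm_{cv}\Big)\Big(\frac1\kappa+\sum_c\frac{f(c)^2}{m_{cv}}\Big)\le\frac1\kappa+\sum_c(1-m_{cv})\psi_c\le\frac n\kappa=\frac{4n}r .
\]
This bound does not depend on $T$. Taking $T>2\sqrt{n/r}$ in \eqref{eq:root} proves \eqref{eq:sqrt}. The bound on $P_e$ follows from Lemma~\ref{l:two}(a).
\end{proof}

\begin{remark}
A repetition code represented by a path on $n$ variable nodes has $r=1/n$ and $w=n=\sqrt{n/r}$, so the constant in \eqref{eq:sqrt} cannot be reduced by more than a factor of two. Sparsity cannot be dropped: a direct sum of good codes of length $n$ has $w=\Omega(n)$ at every bit.
\end{remark}

\section{Performance Bounds of LDPC Code Ensembles}\label{s:ens}

\subsection{Main Results}

\begin{theorem}\label{th:ens}
Fix an ensemble of design rate $r>0$. There are constants $\delta,a,h>0$, depending only on the ensemble, such that w.h.p.\ the following holds simultaneously for all BMS channels and all $1\le n\le\delta N$.
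\begin{enumerate}
\item[(a)] For an irregular or protograph ensemble, every symmetric $n$-local decoder has $P_e\ge\frac r9Z^{4\sqrt{n/r}}$.
\item[(b)] For a protograph ensemble, every $n$-local decoder has $P_e\ge hZ^{a\sqrt n}$.
\end{enumerate}
\end{theorem}

For regular codes the exponent can be lowered. Put
\[
\gamma_{J,K}=\frac{\log(J-1)}{\log((J-1)(K-1))}.
\]

\begin{theorem}\label{th:reg}
Let $3\le J<K$ and $\gamma>\gamma_{J,K}$. There are constants $\delta,a,h>0$, depending only on $J,K,\gamma$, such that w.h.p.\ a code from LDPC$(N,x^J,x^K)$ has the following property. For all BMS channels and all $1\le n\le\delta N$, every $n$-local decoder has $P_e\ge hZ^{an^\gamma}$.
\end{theorem}

We need two properties of random graphs. The first is a standard estimate on small subgraphs.

\begin{lemma}\label{l:sparse}
Fix $\eta>0$ and an irregular or protograph ensemble of positive design rate. There is $\delta_1>0$ such that w.h.p.:
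(a) every connected subgraph with $j\le\delta_1N$ check nodes has cycle rank at most $1+\eta j$;
(b) for all but $o(N)$ variable nodes $v$, every $G[v,D]$ with $|D|\le\delta_1N$ is $\eta$-sparse at $v$.
\end{lemma}

An arbitrary decoder may use parity relations that arise as sums of many distant checks. The second property rules this out in a suitable subcode. For regular codes, an estimate of this kind underlies the result of Ben-Sasson, Harsha and Raskhodnikova that random LDPC codes are hard to test \cite{bhr}.

\begin{lemma}\label{l:ext}
Fix a protograph ensemble of design rate $r>0$. There are $\delta_2>0$ and a union $C_1$ of check classes such that the graph $G''$ obtained by deleting $C_1\cup\Nb(C_1)$ has at least $rN/2$ variable nodes, has design rate at least $r/2$, and w.h.p.\ has the following property. For every set $S$ of at most $\delta_2N$ of its variable nodes, there is a set $D_S$ of at most $4|S|/r$ of its checks such that every word on $G''$ satisfying $D_S$ agrees on $S$ with a codeword of $G''$. For a regular ensemble, $G''=G$.
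\end{lemma}

These lemmas are proved in Appendices~\ref{a:sparse} and~\ref{a:ext}.

\begin{proof}[Proof of Theorem~\ref{th:ens}]
(a) We have $|D_v|\le\Delta n$. Apply Lemma~\ref{l:sparse} with $\eta=r^2/8$, and take $\delta\le\delta_1/\Delta$. Then \eqref{eq:sqrt} holds with $D=D_v$ for $rN/2-o(N)$ nodes $v$, and Lemma~\ref{l:two}(a) gives the claim.

(b) Apply Theorem~\ref{th:det} to $G''$ with rate $r/2$, and Lemma~\ref{l:sparse} with $\eta=r^2/32$. At least $r^2N/8-o(N)$ nodes $v$ belong to the resulting set $V^*$ and satisfy Lemma~\ref{l:sparse}(b). Fix such a node. Let $S$ be the set of positions of $S_v\cup\{v\}$ that lie in $G''$. Then $|S|\le2n$. For small $\delta$, Lemma~\ref{l:ext} gives $|D_S|\le8n/r\le\delta_1N$. Hence $G''[v,D_S]$ is $\eta$-sparse at $v$, and it has at most $n'=9\Delta n/r$ variable nodes.

By Theorem~\ref{th:det}, some word on $G''$ of weight at most $2\sqrt{2n'/r}$ equals $1$ at $v$ and satisfies $D_S$. It agrees on $S$ with a codeword of $G''$. Padding that codeword with zeros gives a codeword of $G$ that equals $1$ at $v$ and has at most $2\sqrt{2n'/r}$ ones in $S_v$. Lemma~\ref{l:two}(b) completes the proof.
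\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reg}]
We may assume $\gamma<1$. Put $p=1/\gamma$, so that $(J-1)^{p-1}<K-1$. Choose $\tau\in(0,1)$ so small that
\[
1-\kappa:=\frac1{K-1}\Big(\frac{J-1}{1-\tau}\Big)^{p-1}<1 .
\]
Put $\rho=1-1/K$. Let $F=G[v,D]$ be $\kappa\rho$-sparse at $v$, with at most $n'$ variable nodes, and define $f$ as in the proof of Theorem~\ref{th:det}. Apply Jensen's inequality to \eqref{eq:tri}, with weight $\tau$ on the constant term and weight $(1-\tau)/(J-1)$ on each of the at most $J-1$ other terms. This gives
\[
f(c)^p\le\tau^{1-p}+(1-\kappa)(K-1)\sum_{c'\in\Nb_F(u)\setminus c}f(c')^p .
\]
After division by $K$, this is \eqref{eq:local} with $m_{cu}=1/K$, $\psi_c=f(c)^p$ and $A=\tau^{1-p}/(K(1-\kappa))$. Lemma~\ref{l:sum} gives $f(c)^p\le2An'$ for $c\in\Nb_F(v)$. By \eqref{eq:root} with large $T$,
\[
w(v,D)\le1+J(2An')^\gamma .
\]
Now repeat the proof of Theorem~\ref{th:ens}(b) with $G''=G$ and $\eta=\kappa\rho$, using this bound in place of Theorem~\ref{th:det}.
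\end{proof}

A decoder that runs for $l$ iterations on a $(J,K)$-regular graph has $n\le2((J-1)(K-1))^l$. Theorem~\ref{th:reg} therefore gives a bound $h2^{-a2^{bl}}$ on the ensemble-average BER for every $b>\log_2(J-1)$ and all $l\le\log_{(J-1)(K-1)}N-O(1)$, with constants that depend on $b$. In the upper part of this range, the bound of \cite{peng} has $b=\log_2((J-1)(K-1))$.

More generally, suppose that a decoder runs for $l$ rounds on any fixed network of maximum degree $\zeta\ge3$, with at most one channel output per processor, as in \cite{grover}. Then $n=O((\zeta-1)^l)$. For a typical protograph code and $n\le\delta N$, Theorem~\ref{th:ens}(b) gives
\[
l\ge2\log_{\zeta-1}\ln(1/P_e)-O(1).
\]
The bound $P_e\ge e^{-O(n)}$ gives the same expression without the factor $2$.

\subsection{Tightness of the Lower Bounds}
Below the BP threshold, the upper bound of \cite{lentmaier} reads $P_e\le\exp(-\Omega(n^{\gamma_{J,K}}))$ on cycle-free trees. Hence $\gamma_{J,K}$ cannot be replaced by a smaller number in Theorem~\ref{th:reg}. The exponent in Theorem~\ref{th:ens} is also the best one that holds for all ensembles.

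\begin{theorem}\label{th:half}
Fix a BMS channel, a rate $r>0$ below its capacity, and $0<\gamma<1/2$. There is a protograph ensemble of design rate at least $r$ such that, for every sufficiently large fixed $n$, w.h.p.\ BP with a suitable fixed schedule is $n$-local and has $P_e\le2^{-n^\gamma}$.
\end{theorem}

The construction starts from the following consequence of threshold saturation \cite{kru}, derived in Appendix~\ref{a:inner}.

\begin{lemma}\label{l:inner}
Fix a BMS channel, a rate $r_1>0$ below its capacity, and $\xi>0$. There are a Tanner graph $G_0$ of design rate at least $r_1$ and an integer $l_0$ such that, after $l_0$ flooding iterations, every computation tree is cycle-free and every output has Bhattacharyya parameter at most $\xi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:half}]
Choose $r_1$ strictly between $r$ and the capacity. Put $K=\lceil J/(r_1-r)\rceil$, with $J$ so large that $\log(J-1)/\log(JK)>\gamma$. Take $G_0$ from Lemma~\ref{l:inner} with $\xi=1/(2K)$, and let $N_0$ be its length. Form a base graph from $K$ copies of $G_0$. For each variable node of $G_0$, add $J$ outer checks, each joining the $K$ copies of that node. The design rate is at least $r_1-J/K\ge r$.

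On a random lift, run $l_0$ iterations on the edges that come from $G_0$, and then $t$ iterations on the outer edges only. Each computation tree has at most $N_0(JK)^t$ variable nodes. For fixed $t$, w.h.p.\ all but $o(N)$ of these trees are cycle-free. On such a tree, let $z_s$ be the largest Bhattacharyya parameter of an input to an outer check after $s$ outer iterations. Then $Kz_0\le1/2$ and $z_{s+1}\le\xi(Kz_s)^{J-1}$. Hence $Kz_s\le2^{-(J-1)^s}$, and the output has parameter at most $2^{-(J-1)^t}$. Thus $P_e\le2^{-(J-1)^t}+o(1)$.

Given $n$, take the largest $t$ with $N_0(JK)^t\le n$. By the choice of $J$, we have $(J-1)^t>n^\gamma$ once $n$ is large.
\end{proof}

\section{Performance Bounds Given the Number of Messages}\label{s:msg}

\subsection{Main Result}
Iteration counts do not compare different graphs and schedules fairly, since the cost of an iteration varies. We therefore count messages. In this section the code has dimension $k\ge1$, the set $I$ is any information set, and $P_I=\frac1k\sum_{v\in I}P_v$ is the information-bit error rate. Redundant checks are allowed. Note that $P_e\ge(k/N)P_I$.

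\begin{theorem}\label{th:msg}
Run BP on any Tanner graph with a fixed schedule of $\chi k$ messages. Suppose that the computation trees of the bits in $I$ are cycle-free, or that the channel is a binary erasure channel (BEC). Then
\begin{equation}\label{eq:msg}
P_I\ge\frac1{4(s+1)}\,Z^{2^{s+2}}
\end{equation}
with $s=\chi$. For the flooding schedule, \eqref{eq:msg} also holds with $s=\frac25\chi+2$.
\end{theorem}

Thus $P_I\le P$ requires $\chi\ge\log_2\log_2(1/P)-O(1)$, and under flooding it requires $\chi\ge\frac52\log_2\log_2(1/P)-O(1)$. The constants depend only on the channel.

Let $\mu_v$ be the least weight of a valid assignment on the computation tree of $v$ with a $1$ at the root, where repeated nodes are treated as distinct. Such assignments go back to Wiberg \cite{wiberg}. The theorem rests on the following inequality, which holds with or without cycles.

\begin{lemma}\label{l:prod}
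For every Tanner graph, every information set $I$ and every fixed schedule of $\chi k$ messages,
\[
\prod_{v\in I}\mu_v\le2^{\chi k}.
\]
For flooding, the product is also at most $(3\cdot2^{2\chi/5})^k$.
\end{lemma}

The proof is in Appendix~\ref{a:prod}. Its first part is in the spirit of Alekseev's bound for selection networks \cite[Section 5.3.4]{knuth}.

\begin{proof}[Proof of Theorem~\ref{th:msg}]
If the tree of $v$ is cycle-free, then $w(v,D_v)=\mu_v$, and Lemma~\ref{l:two}(a) gives $P_v\ge\frac14Z^{2\mu_v}$. On the BEC, $Z$ is the erasure probability. Suppose that the at most $\mu_v$ positions underlying a minimum-weight assignment are erased. By induction from the leaves, each variable node of the tree that is assigned $1$ sends the message $0$, and the output at the root is $0$. Hence $P_v\ge\frac12Z^{\mu_v}\ge\frac14Z^{2\mu_v}$ in this case too.

By Lemma~\ref{l:prod}, the nonnegative numbers $\log_2\mu_v$, $v\in I$, have mean at most $s$. By Markov's inequality, a fraction at least $1/(s+1)$ of them are at most $s+1$. This proves \eqref{eq:msg}.
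\end{proof}

\subsection{Tightness of the Lower Bound}

\begin{theorem}\label{th:msgach}
Fix a BMS channel and a rate $r>0$ below its capacity. There is a constant $\chi_0$ such that, for every $P\in(0,1/4)$, some Tanner graph with $k/N\ge r$ and degrees $O(\log(1/P))$ has an information set $I$ and a fixed schedule with cycle-free computation trees for which
\[
P_I\le P\qquad\text{and}\qquad\chi\le\log_2\log_2(1/P)+\chi_0 .
\]
\end{theorem}

The outer code below is a pruned product of single parity checks of growing lengths. The idea of such products is due to Elias \cite{elias}; see also \cite{rankin}.

\begin{proof}
Choose $r_1$ below the capacity and an integer $q\ge2$ with $r_1(1-1/q)\ge r$. Take $G_0$ and $l_0$ from Lemma~\ref{l:inner} with $\xi=1/(8q)$. Let $G_0$ have $e_0$ edges and an information set $I_0$ of size $k_0$. Put $t=\lceil\log_2\log_2(1/P)\rceil$, $q_s=2^sq$, and
\[
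Q_0=\prod_{s=1}^t\{1,\dots,q_s\},\qquad Q_s=\{j\in Q_0:\ j_1\ne q_1,\dots,j_s\ne q_s\}.
\]
Take one copy of $G_0$ for each point of $Q_0$. For each $i\in I_0$, each $1\le s\le t$ and each line of $Q_{s-1}$ in direction $s$, add a check of stage $s$ on the $q_s$ copies of $i$ along that line. The degrees are $O(2^t)$.

The checks of stage $s$ express the bits of $I_0\times(Q_{s-1}\setminus Q_s)$, one check for each, in terms of those of $I_0\times Q_s$. Hence $I=I_0\times Q_t$ is an information set. Since $|Q_t|/|Q_s|\ge1-2^{-s}/q$, the rate is at least $r$.

Run $l_0$ iterations inside the copies. Then, for $s=1,\dots,t$, send one message to each node of $I_0\times Q_s$ from its check of stage $s$. Using $|Q_s|/|Q_t|\le1+2^{-s}$, we get
\[
\chi=\frac{l_0e_0|Q_0|}{k_0|Q_t|}+\sum_{s=1}^t\frac{|Q_s|}{|Q_t|}\le\frac{2l_0e_0}{k_0}+t+1 .
\]

After stage $s-1$, the tree of a node uses only copies whose indices agree with its own in coordinates $s,\dots,t$. The trees joined by a check of stage $s$ are therefore disjoint, so all computation trees are cycle-free. Let $z_s$ be the largest Bhattacharyya parameter on $I_0\times Q_s$ after stage $s$. Then $z_s\le q_sz_{s-1}^2$. The numbers $a_s=2^{s+2}qz_s$ satisfy $a_0\le1/2$ and $a_s\le a_{s-1}^2$. Hence $P_I\le z_t\le2^{-2^t}\le P$.
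\end{proof}

\begin{remark}
The flooding constant $2/5$ cannot be lowered uniformly over channels. A $(5,K)$-regular code of large girth has $\chi\le5l/(1-5/K)$ and, below its threshold, $P_I\le2^{-\Omega(4^l)}$ \cite{lentmaier}. Here $K$ may be arbitrarily large if the channel is good enough. The assumption of a fixed schedule is needed: on the BEC, a peeling decoder that chooses its updates from the received word sends at most one message to each bit.
\end{remark}

\section{Conclusion}\label{s:con}

For a typical protograph code of positive design rate, $n\le\delta N$ predetermined channel outputs per bit give a BER of at least $e^{-O(\sqrt n)}$, whatever is done with them. The exponent $1/2$ can be approached at every rate below capacity. Part of the gap observed in \cite{grover} is therefore inherent in these codes, and no choice of protograph or decoding rule removes it. When messages are counted instead, cycle-free BP with the best graph and fixed schedule doubles $\log(1/P_I)$, in the sense of Theorems~\ref{th:msg} and~\ref{th:msgach}, for each further message per information bit. Flooding needs at least two and a half messages for each doubling.

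Two extensions are not proved here. One is Theorem~\ref{th:ens}(b) for unstructured irregular ensembles, which would follow from a version of Lemma~\ref{l:ext}. The other is Theorem~\ref{th:msg} for computation trees with repeated nodes on channels other than the BEC.

\appendices

\section{Proof of Lemma~\ref{l:weights}}\label{a:weights}
Let $C_0$ be a largest set among those maximizing $|C_0|-(1-\rho)|\Nb(C_0)|$. The maximum is nonnegative, as the empty set shows. If $G'$ has $N'$ variable nodes and $M'$ check nodes, then
\begin{equation}\label{eq:slack}
(1-\rho)N'-M'\ge(1-\rho)N-M\ge rN/2 .
\end{equation}
By the choice of $C_0$, every nonempty set $Y$ of checks of $G'$ satisfies $|Y|<(1-\rho)|\Nb_{G'}(Y)|$. These finitely many inequalities remain true for some $\rho'\in(\rho,1)$. By the max-flow min-cut theorem, there are nonnegative edge weights that sum to $1$ at each check node and to at most $1-\rho'$ at each variable node. Mix them with a small multiple of the weights $1/|\Nb_{G'}(c)|$. This shows that the polytope
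\[
\mathcal P=\Big\{m\ge0:\ \sum_um_{cu}=1\text{ for all }c,\ \sum_cm_{cu}\le1-\rho\text{ for all }u\Big\}
\]
contains a point whose coordinates are all positive.

Let $m$ maximize the continuous function
\[
\Phi(m)=\sum_e\big[-m_e\ln m_e+(1-m_e)\ln(1-m_e)\big]
\]
over $\mathcal P$. This is the entropy functional of the Bethe permanent \cite{vontobel}. Every $m_e$ is at most $1-\rho$. Every $m_e$ is also positive: otherwise a step of length $t$ towards the positive point would increase $\Phi$ by $\Omega(t\ln(1/t))-O(t)$.

So $\Phi$ is differentiable at $m$. The constraints are linear, and hence the Karush--Kuhn--Tucker conditions hold:
\[
-\ln\big(m_{cu}(1-m_{cu})\big)-2=\lambda_c+\nu_u,
\]
where $\nu_u\ge0$, and $\nu_u=0$ whenever $\sum_cm_{cu}<1-\rho$. Put $\alpha_c=e^{\lambda_c+2}$ and $\beta_u=e^{-\nu_u}$. This gives \eqref{eq:weights}.

The slacks $1-\rho-\sum_cm_{cu}$ lie in $[0,1]$, and their sum is the left side of \eqref{eq:slack}. At least $rN/2$ of them are therefore positive, and $\beta_u=1$ at these nodes. \qed

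\section{Proof of Lemma~\ref{l:sum}}\label{a:sum}
Call a set of edges of $F$ \emph{assignable} if each of its edges can be given to one of its endpoints so that $v$ receives none and every other node receives at most one. The assignable sets are the independent sets of a transversal matroid. A set is assignable if each of its components has at most one cycle and the component of $v$ has none. Indeed, root each tree component, at $v$ if it contains $v$, and give each edge to its lower end. In a component with one cycle, assign the edges of the cycle in cyclic order, and give every other edge to the end farther from the cycle.

Order the checks so that $\psi_{c_1}\ge\psi_{c_2}\ge\cdots$. Scan the edges at $c_1$, then those at $c_2$, and so on. Keep an edge if the kept set remains assignable, and let $X$ be the set of rejected edges. By sparsity, the edges at $c_1,\dots,c_j$ can be made assignable by removing at most $\kappa\rho j$ of them. In a matroid the scan keeps a largest independent subset of every initial segment, so at most $\kappa\rho j$ of these edges lie in $X$. With $\Psi=\sum_c\psi_c$, summation by parts gives
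\begin{equation}\label{eq:X}
\sum_{(c,u)\in X}\psi_c\le\kappa\rho\Psi .
\end{equation}

Fix an assignment of the kept edges. Let $E_1$ be those given to variable nodes and $E_2$ those given to check nodes. Let $E_v$ be the set of all edges at $v$, so that $E_v\subseteq E_2\cup X$. For a set $Y$ of edges, write
\[
a(Y)=\sum_{(c,u)\in Y}m_{cu}\psi_c,\qquad b(Y)=\sum_{(c,u)\in Y}(1-m_{cu})\psi_c .
\]
Sum \eqref{eq:local} over $E_1$. Each variable node $u\ne v$ occurs at most once, and when it occurs its other edges lie in $(E_2\cup X)\setminus E_v$. Therefore
\begin{equation}\label{eq:E1}
a(E_1)\le(1-\kappa)\big(A(n-1)+b(E_2)+b(X)-b(E_v)\big).
\end{equation}

The weights sum to $1$ at each check, so $\Lambda:=a(E_1)+a(X)=\Psi-a(E_2)$. Each check has at most one edge in $E_2$. This gives $a(E_2)\le(1-\rho)\Psi$ and $a(E_2)+b(E_2)\le\Psi$, that is, $\Lambda\ge\rho\Psi$ and $b(E_2)\le\Lambda$. Substituting into \eqref{eq:E1} and using \eqref{eq:X}, we obtain
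\[
(1-\kappa)\big(A(n-1)-b(E_v)\big)\ge\kappa\Lambda-a(X)-b(X)\ge\kappa\rho\Psi-\kappa\rho\Psi=0 .
\]
Thus $b(E_v)\le A(n-1)$, as claimed. \qed

\section{Proof of Lemma~\ref{l:sparse}}\label{a:sparse}
We prove (a) with $\eta/2$ in place of $\eta$. A connected subgraph with $j\ge1$ checks has $s\le(\Delta+1)j$ nodes. If its cycle rank exceeds $1+\eta j/2$, it has at least $t=\lceil(1+\theta)s\rceil$ edges, where $\theta=\eta/(2\Delta+2)$.

When $t/N$ is small, any $t$ prescribed pairs of sockets are all matched with probability at most $(A_1/N)^t$, for a constant $A_1$. For small $s/N$, the probability that some $s$ nodes span at least $t$ edges is thus at most
\[
\binom{2N}s\binom{\Delta^2s^2}t\Big(\frac{A_1}N\Big)^t\le\Big(\frac{2eN}s\Big)^s\Big(\frac{eA_1\Delta^2s}N\Big)^{(1+\theta)s}=\big(A_2(s/N)^\theta\big)^s,
\]
for another constant $A_2$. If $\delta_1$ is small, then for $s\le(\Delta+1)\delta_1N$ each term is at most $2^{-s}$. Each term also tends to zero for fixed $s$. The sum over $s$ is therefore $o(1)$.

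For (b), let $v$ be the center of a cycle-free ball of radius $\lceil4/\eta\rceil$. Consider a connected subgraph that contains $v$ and has $j\le\delta_1N$ checks. If $j<2/\eta$, it lies in this ball and is a tree. Otherwise its cycle rank is at most $1+\eta j/2\le\eta j$. \qed

\section{Proof of Lemma~\ref{l:ext}}\label{a:ext}

\subsection{The Subcode}
Put $\rho=r/2$. Let $C_1$ maximize $|C_1|-(1-\rho)|\Nb(C_1)|$ over unions of check classes. The set $\Nb(C_1)$ is a union of variable classes, so $C_1$ can be chosen independently of the matchings, and $G''$ again follows the protograph model. As in \eqref{eq:slack}, its numbers of nodes satisfy $(1-\rho)N''-M''\ge\rho N$. This gives the claims on its length and design rate. For a regular ensemble, $C_1$ is empty because $M<(1-\rho)N$.

From now on we work in $G''$, with parity-check matrix $H$. Let the check classes $t$ have sizes $M_t$ and the variable classes $\tau$ have sizes $N_\tau$. Write $t\sim\tau$ if an edge type joins them. By the choice of $C_1$, every union $Y$ of check classes has $|\Nb(Y)|\ge|Y|/(1-\rho)\ge(1+\rho)|Y|$. Integrating this over the level sets of any nonnegative numbers $g_t$ gives
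\begin{equation}\label{eq:hall}
\sum_\tau N_\tau\max_{t\sim\tau}g_t\ge(1+\rho)\sum_tM_tg_t ,
\end{equation}
where an empty maximum is $0$.

Now let $Y$ be any set of checks, with density $g_t$ in class $t$. Counting the edges of one type shows that $\Nb(Y)$ has density at least $g_t$ in each class $\tau\sim t$. So \eqref{eq:hall} gives
\begin{equation}\label{eq:hall2}
|\Nb(Y)|\ge(1+\rho)|Y|\qquad\text{for every }Y.
\end{equation}

\subsection{Sums of Few Checks}
Assume the conclusion of Lemma~\ref{l:sparse}(a) with $\eta=\rho/2$, and let $|S|\le\rho\delta_1N/4$. Call a set $Y$ of checks \emph{closed} if $|Y|\le\delta_1N$ and every variable node with exactly one neighbor in $Y$ lies in $S$.

The number of edges at a closed set $Y$ is at least $2|\Nb(Y)|-|S|$. By Lemma~\ref{l:sparse}(a), applied to each component, it is at most $|\Nb(Y)|+(1+\rho/2)|Y|$. Together with \eqref{eq:hall2}, this gives
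\[
|Y|\le2|S|/\rho\le\delta_1N/2 .
\]
It follows that the union of two closed sets is closed. Let $D_S$ be the union of all closed sets. It is closed, so $|D_S|\le2|S|/\rho=4|S|/r$.

\subsection{Sums of Many Checks}
Let $\Ent$ be the binary entropy function in nats. Fix a binary vector $b$ indexed by the checks, with density $\sigma_t$ in class $t$, and a binary vector $z$ indexed by the variable nodes. We claim that
\begin{equation}\label{eq:first}
\Pr(b^{\mathsf T}H=z)\le N^{O(1)}\exp\Big(-\sum_\tau N_\tau\max_{t\sim\tau}\Ent(\sigma_t)\Big).
\end{equation}

Mark the variable sockets that are matched to checks in the support of $b$. Consider an edge type that joins $\tau$ to $t$, with $d$ sockets per variable node. Its marked sockets form a uniformly random subset of density $\sigma_t$, so each outcome has probability at most $(dN_\tau+1)e^{-dN_\tau\Ent(\sigma_t)}$. Different types are independent.

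To count the outcomes with $b^{\mathsf T}H=z$, split the sockets of each type into $d$ columns, each holding one socket from every node of the class. Fix the marked densities $\pi_1,\dots,\pi_d$ of the columns. There are $N^{O(1)}$ choices over all types. A column has at most $e^{N_\tau\Ent(\pi_i)}$ markings, and $\sum_i\Ent(\pi_i)\le d\,\Ent(\sigma_t)$ by concavity.

In each variable class that has sockets, select an edge type with the largest $\Ent(\sigma_t)$, and among its columns select one with the largest $\Ent(\pi_i)$. The marking of this column is determined by $z$ and the other columns of the class. The remaining columns of the selected type have total entropy at most $(d-1)\Ent(\sigma_t)$. Multiplying the number of outcomes by their probability proves \eqref{eq:first}.

Choose $\varepsilon\in(0,\delta_1]$ such that $2\Delta\varepsilon N$ is smaller than every variable class. Choose $\delta_2>0$ with $\delta_2\le\min(\varepsilon,\rho\delta_1/4)$ and $\Ent(\delta_2)<\rho\varepsilon$. Call $b$ \emph{far} if its Hamming distance from every vector that is constant on classes exceeds $\varepsilon N$. Since $\Ent(\sigma)\ge\min(\sigma,1-\sigma)$, a far vector has $\sum_tM_t\Ent(\sigma_t)\ge\varepsilon N$.

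At most $\exp(\sum_tM_t\Ent(\sigma_t))$ vectors $b$ have given densities. By \eqref{eq:first} and \eqref{eq:hall}, the expected number of far vectors $b$ for which $b^{\mathsf T}H$ has weight at most $\delta_2N$ is at most
\[
N^{O(1)}\exp\big(N\Ent(\delta_2)-\rho\varepsilon N\big)=o(1).
\]
So w.h.p.\ there is no such vector.

\subsection{Completion of the Proof}
Let $|S|\le\delta_2N$, and let $b^{\mathsf T}H$ be a dual codeword supported in $S$. Since $b$ is not far, $b=b_0+b_1$, where $b_0$ is constant on classes and $b_1$ has weight at most $\varepsilon N$. The vector $b_0^{\mathsf T}H$ is constant on variable classes and has weight at most $(\delta_2+\Delta\varepsilon)N$. It is therefore zero, and $b^{\mathsf T}H=b_1^{\mathsf T}H$. The support of $b_1$ is closed, so it lies in $D_S$.

A word that satisfies $D_S$ is thus orthogonal to every dual codeword supported in $S$. The restriction of a linear code to $S$ is exactly the orthogonal complement of these dual codewords. Hence the word agrees on $S$ with a codeword. \qed

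\section{Proof of Lemma~\ref{l:inner}}\label{a:inner}
We use the following theorem of Kudekar, Richardson and Urbanke \cite{kru}. For every BMS channel and every $r_1$ below its capacity, there is a spatially coupled ensemble with bounded degrees and design rate $r_2>r_1$ for which density evolution under flooding converges to zero error probability. The Bhattacharyya parameter of the output then also converges to zero.

Put $\sigma=(r_2-r_1)/4$. Fix $l_0\ge1$ such that density evolution gives an average output parameter below $\xi\sigma$. Call a variable node \emph{bad} if its computation tree is not cycle-free or its output parameter exceeds $\xi$. By local convergence and Markov's inequality, some sufficiently long code of the ensemble has design rate at least $r_2-\sigma$ and a fraction at most $2\sigma$ of bad nodes.

Delete the bad nodes and any checks that become isolated. The design rate remains at least $r_2-3\sigma\ge r_1$, and the remaining computation trees are cycle-free. Under the all-zero codeword, deleting a variable node amounts to replacing its outgoing messages by $+\infty$. Both BP rules preserve the degradation order \cite[Chapter 4]{mct}, so no Bhattacharyya parameter increases. \qed

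\section{Proof of Lemma~\ref{l:prod}}\label{a:prod}
We use one fact twice. Let $U\subseteq V$ and $I'\subseteq I$. If every codeword that vanishes on $U$ also vanishes on $I'$, then $|U|\ge|I'|$. This holds because the $|I'|$ independent coordinates in $I'$ are then linear functions of those in $U$.

\subsection{Arbitrary Schedules}
The weights $\mu_v$ can be computed along the schedule. Start with $\mu_{c\to v}=0$. Whenever BP updates $B_{c\to v}$, set
\[
\mu_{c\to v}=\min_{u\in\Nb(c)\setminus v}\Big(1+\sum_{c'\in\Nb(u)\setminus c}\mu_{c'\to u}\Big),
\]
with $\min\emptyset=\infty$. Call $1+\sum_c\mu_{c\to v}$ the \emph{level} of $v$. It starts at $1$ and ends at $\mu_v$. By induction, all these quantities are nondecreasing in time. Within a simultaneous step, compute the new values first and then write them one at a time. There are $\chi k$ writes, and each changes at most one level.

For $\lambda>1$, let $U_\lambda$ be the set of nodes whose level lies in $[\lambda,2\lambda)$ at some moment. We claim that a codeword $x$ that vanishes on $U_\lambda$ vanishes at every $v$ with $\mu_v\ge\lambda$. Use induction on the moment at which the level of $v$ first reaches $\lambda$. If $v\notin U_\lambda$, the write at that moment takes its level from below $\lambda$ to at least $2\lambda$. The written value $\mu_{c\to v}$ then exceeds $\lambda$. So every other neighbor of $c$ already had level above $\lambda$, and $x$ vanishes there by induction. The check $c$ gives $x_v=0$.

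Consequently $|U_\lambda|\ge|\{v\in I:\mu_v\ge\lambda\}|$. Integrate over $\lambda\in(1,\infty)$ against $d\lambda/\lambda$. The right side gives $\sum_{v\in I}\ln\mu_v$. A write that produces a finite level $y$ accounts for one node of $U_\lambda$ only when $y/2<\lambda\le y$. The left side therefore gives at most $\chi k\ln2$. This proves the first inequality.

\subsection{Flooding}
Here $\chi k=l|E|$. For $v\in I$, let $J_v$ be the least $J$ such that some codeword with $x_v=1$ is supported on variable nodes of degree at most $J$. A codeword that vanishes on all nodes of degree above $J$ vanishes at every $v\in I$ with $J_v>J$. Hence
\[
|\{v\in I:J_v>J\}|\le|\{u\in V:\deg u>J\}| .
\]
Summing over $J\ge0$ gives $\sum_{v\in I}J_v\le|E|$.

Fix $v\in I$, put $J=J_v$, and let $x$ be a corresponding codeword. Select the root of the computation tree. Below each child check of a selected variable node, select one child that lies in the support of $x$; one exists because $x$ satisfies that check. The selected nodes form a valid assignment, so
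\[
\mu_v\le1+J\sum_{i=0}^{l-1}(J-1)^i\le3\cdot2^{2Jl/5}.
\]
For $J\le2$, the last step follows from $1+Jl\le3\cdot2^{2Jl/5}$. For $J\ge3$, the middle expression is at most $3(J-1)^l$, and $J-1\le2^{2J/5}$ for every integer $J$, with equality at $J=5$. Multiplying over $v\in I$ gives $\prod_{v\in I}\mu_v\le3^k2^{2l|E|/5}$, which is the second inequality. \qed

\begin{thebibliography}{99}
\bibitem{gallager} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{lentmaier} M.~Lentmaier, D.~V. Truhachev, K.~S. Zigangirov, and D.~J. Costello, ``An analysis of the block error probability performance of iterative decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, 2005.
\bibitem{sahai} A.~Sahai and P.~Grover, ``The price of certainty: `waterslide curves' and the gap to capacity,'' arXiv:0801.0352, 2008.
\bibitem{grover} P.~Grover, K.~A. Woyach, and A.~Sahai, ``Towards a communication-theoretic understanding of system-level power consumption,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~29, no.~8, 2011.
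\bibitem{sason} I.~Sason and G.~Wiechman, ``Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~6, 2009.
\bibitem{peng} Q.~Peng, D.~Yin, D.~Chang, Y.~Li, H.~Zhang, G.~Yan, and G.~Wang, ``On the performance of low-complexity decoders of LDPC codes,'' arXiv:2403.19266, 2024.
\bibitem{mct} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{bhr} E.~Ben-Sasson, P.~Harsha, and S.~Raskhodnikova, ``Some 3CNF properties are hard to test,'' \emph{SIAM J. Comput.}, vol.~35, no.~1, 2005.
\bibitem{kru} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.
\bibitem{wiberg} N.~Wiberg, \emph{Codes and Decoding on General Graphs}. Ph.D. thesis, Link\"oping University, 1996.
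\bibitem{knuth} D.~E. Knuth, \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}, 2nd~ed. Addison-Wesley, 1998.
\bibitem{elias} P.~Elias, ``Error-free coding,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~4, no.~4, 1954.
\bibitem{rankin} D.~M. Rankin, T.~A. Gulliver, and D.~P. Taylor, ``Asymptotic performance of single parity-check product codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~9, 2003.
\bibitem{vontobel} P.~O. Vontobel, ``The Bethe permanent of a nonnegative matrix,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.
\end{thebibliography}
\end{document}
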